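# Online Influencer Marketing with Unknown Fatigue and Overlapping Audiences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online influencer marketing, an agent repeatedly chooses one of $K$ influencers and tries to activate as many distinct users as possible. The known analyses require disjoint audiences and, when influencers tire, a known fatigue function. We remove both requirements, for one seed per trial.

Call an influencer *regular* if its cascades are drawn afresh at each use, its activation probabilities never increase with use, and its size-biased mean cascade size is at most a known $\Lambda$. The other influencers may behave arbitrarily, and the agent does not know which ones are regular. We give an algorithm that observes only the number of new activations. For every $\varepsilon>0$, it obtains in $N$ trials a fraction $0.745-\varepsilon$ of the spread of the best adaptive campaign on the regular influencers, up to an additive $O(K\Lambda\varepsilon^{-2}\log^2N)$. The constant is that of the i.i.d. prophet inequality. When irregular influencers are allowed and $K$ is large, no algorithm improves on it, even with full cascade feedback.

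In this model we determine the optimal fraction for every ratio between the agent's budget and the oracle's. In particular, a budget larger by a factor $O(\log\log(1/\varepsilon))$ asymptotically yields a fraction $1-\varepsilon$. This order is necessary, in the worst case over $K$ and $\Lambda$, even if all influencers are regular, all audiences are known, and only each influencer's fatigue is hidden.

## 1 Introduction

A marketer who pays influencers to post about a product cares about how many distinct people adopt it. Classical influence maximization [12] treats this as an optimization problem on a known graph with a known diffusion model. Online methods [15] learn the model's parameters during the campaign, but they still need the graph.

Lagrée, Cappé, Cautis and Maniu [14] proposed to dispense with both the graph and the model. In their problem, *online influencer marketing with persistence* (OIMP), the agent has only a list of influencers and is rewarded once for each user it activates. Their algorithm GT-UCB builds on work of Bubeck, Ernst and Garivier [5]. It estimates each influencer's *remaining potential*, the expected number of new users in the next cascade, and plays optimistically. They also observe that influencers tire with use, and adapt their estimator accordingly.

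The theory in [14] covers less than the motivating scenario. Audiences must be disjoint, the users in a cascade must be activated independently, and the fatigue function must be known. Every influencer must also follow the model.

These restrictions matter. With disjoint audiences, a selection affects only the influencer selected. With overlap, an attractive influencer may merely collect users whom someone else would have reached later, and the greedy rule is no longer optimal [5]. With unknown fatigue, the agent cannot predict whether that later coverage will come.

**Our contribution.** We ask how much of the optimal spread can be guaranteed without these restrictions. Audiences may overlap, activations within a cascade may be dependent, and fatigue may differ for every influencer and every user. Some influencers may follow no model at all. The oracle knows the *regular* influencers (Definition 1) and runs the best adaptive $N$-trial campaign on them. The agent has $BN$ trials, with one seed per trial.

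For $B>0$, define $\rho(B)\in(0,1)$ by

$$\int_0^1\frac{dy}{\frac1{\rho(B)}-1+y(1-\ln y)}=B. \tag{1}$$

Numerically, $\rho(1)\approx0.745$ and $\rho(2)\approx0.99$. We prove three results.

- A simple algorithm obtains the fraction $\rho(B)$, up to an arbitrarily small relative loss and an additive term that does not depend on the number of users (Theorem 1). It needs an upper bound on the size-biased mean cascade size.
- When irregular influencers are allowed, no algorithm guarantees a larger fraction as $K\to\infty$, whatever the value of $B$ (Theorem 2).
- Suppose all influencers are regular, with independent activations and known audiences, but with unknown individual fatigue. For suitable $K$ and $\Lambda$, every algorithm still loses a fraction $\exp(-e^{O(B)})$ (Theorem 3). Hence $\Theta(\log\log(1/\varepsilon))$ is the right worst-case budget factor for a fraction $1-\varepsilon$ in this narrower model too.

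**Comparison with previous work.** The guarantee for GT-UCB in [14] bounds a waiting time, and the analysis of fatigue there gives a confidence interval. We know of no earlier guarantee on the spread of a single campaign with overlapping audiences and unknown fatigue. Standard submodularity arguments [8, 17] give the fraction $1-e^{-B}$ to a greedy agent who is told the remaining potentials. This is strictly less than $\rho(B)$: about $0.632$ at $B=1$ and $0.865$ at $B=2$.

The curve (1) itself is known from optimal stopping. The number $\rho(1)$ is the i.i.d. prophet constant of Hill and Kertz [10, 13], shown to be attainable by Correa et al. [6]. Brustle et al. [4] treated unequal sample sizes and found the $\log\log(1/\varepsilon)$ law for that problem. Section 4.1 explains the connection. Those results do not cover fatigue, learning, or lower bounds for campaigns, and our proofs do not invoke them.

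## 2 Setting

### 2.1 Background

Let $V$ be a finite set of users and $[K]$ the set of influencers. At trial $t$ the agent selects $k(t)\in[K]$, and a cascade $S(t)\subseteq V$ is activated. Write

$$W_t=\bigcup_{i\le t}S(i),\qquad X_t=|W_t|-|W_{t-1}|$$

for the active set and the reward. Let $n_k(t)$ count the selections of $k$ in the first $t$ trials. We write $\mathbb E_t$ for expectation given the choice $k(t)$ and everything that precedes it.

### 2.2 Regular influencers

**Definition 1 (Regular influencer).** Fix $\Lambda\ge1$. Influencer $k$ is *regular* if there are random sets $S_{k,1},S_{k,2},\dots$, with $p_{k,s}(u):=\mathbb P(u\in S_{k,s})$, such that:

- **(R1)** given the entire past, the $s$-th cascade of $k$ has the law of $S_{k,s}$;
- **(R2)** $p_{k,s}(u)$ is non-increasing in $s$, for every $u$;
- **(R3)** $\mathbb E\big[|S_{k,s}|\,\mathbf 1\{u\in S_{k,s}\}\big]\le\Lambda\,p_{k,s}(u)$, for all $s$ and $u$.

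Condition (R3) says that a cascade which reaches a given user has mean size at most $\Lambda$. It holds whenever cascades have at most $\Lambda$ users. It also holds for independent activations with mean cascade size at most $\Lambda-1$. So both models of [14], with and without fatigue, are special cases.

Summing (R3) over $u$ gives $(\mathbb E|S_{k,s}|)^2\le\mathbb E|S_{k,s}|^2\le\Lambda\,\mathbb E|S_{k,s}|$. Hence $\sum_up_{k,s}(u)\le\Lambda$.

A *medium* consists of a non-empty set $\mathcal K\subseteq[K]$ of regular influencers and an arbitrary randomized rule for the others. This rule may depend on the history, on hidden states, and on the laws of the regular influencers. The medium is *fully regular* if $\mathcal K=[K]$.

**Definition 2 (Remaining potential).** For $k\in\mathcal K$, let

$$R_k(t)=\sum_{u\notin W_t}p_{k,n_k(t)+1}(u),\qquad R^*(t)=\max_{k\in\mathcal K}R_k(t).$$

Along every trajectory, $R_k(t)$ is non-increasing and at most $\Lambda$. If $k(t)=k\in\mathcal K$, then (R1) and (R3) give

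$$\mathbb E_tX_t=R_k(t-1),\qquad \mathbb E_tX_t^2\le\Lambda R_k(t-1). \tag{2}$$

### 2.3 OIMP with unknown fatigue

Let $\mathrm{OPT}(N)$ be the largest value of $\mathbb E|W_N|$ over adaptive policies that know the medium and select only in $\mathcal K$. In a fully regular medium, this is the unrestricted optimum. In general some restriction is needed, since an arbitrary influencer could reward just one secret sequence of choices.

**Problem 1.** Given $K$, $\Lambda$ and a budget of $T$ trials, and knowing neither $\mathcal K$ nor the cascade laws, make $\mathbb E|W_T|$ as large a fraction of $\mathrm{OPT}(N)$ as possible.

We call a fraction $\alpha$ *attainable at $B$* on a class of media if, for every $K$ and $\Lambda$, there are algorithms with

$$\mathbb E|W_{\lceil BN\rceil}|\ge\alpha\,\mathrm{OPT}(N)-o(N),$$

uniformly over the media in the class that have these parameters.

An *allocation* is a vector $m$ of non-negative integers supported on $\mathcal K$. Selecting each $k$ exactly $m_k$ times gives the expected spread

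$$f(m)=\sum_{u\in V}\Big(1-\prod_k\prod_{s\le m_k}\big(1-p_{k,s}(u)\big)\Big).$$

Let $f^*(N)$ be the maximum of $f(m)$ subject to $\sum_km_k=N$.

Finally, given $T$ and $N$, put $\rho=\rho(T/N)$, $\delta=1/\rho-1$, and

$$\psi(y)=y(1-\ln y),\qquad H(y)=\delta+\psi(y),\qquad \Phi(y)=\int_y^1\frac{dv}{H(v)},$$

with $\psi(0)=0$. The function $\psi$ increases from $0$ to $1$ on $[0,1]$. The integral in (1) decreases continuously from $\infty$ to $0$ as $\delta$ ranges over $(0,\infty)$. So $\rho(\cdot)$ is well defined, continuous and increasing, and $\Phi(0)=T/N$.

## 3 Algorithm

Under unknown fatigue, old cascades need not describe the next one, and an irregular influencer can distort any statistic based on repeated activations. Our algorithm therefore uses only the rewards $X_t$.

It sets a quota of new activations per trial and keeps an influencer until that influencer's debt against the quota becomes too large. Once every influencer has been dismissed, it lowers the quota. This combines the decreasing thresholds of Badanidiyuru and Vondrák [2] with Page's cumulative sum test [18].

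**Algorithm 1 (Quota).** *Input:* $K$, $\Lambda$, a budget $T\ge3$, and $\varepsilon\in(0,1/4]$.

Set $c=\Lambda\ln(T)/\varepsilon$. For each level $j=1,2,\dots$, set $q_j=(1-\varepsilon)^j\Lambda$ and do the following for $k=1,\dots,K$:

1. Set $d=0$.
2. While $d\le c$: select $k$, observe the reward $X$, and set $d=\max(0,\ d+q_j-X)$.

Stop as soon as $T$ trials have been used.

A *run* is one execution of step 2. We write $q(t)$ for the quota in force at trial $t$. Given the reward, each trial takes constant time. The algorithm does not depend on the oracle's budget $N$.

## 4 Analysis

### 4.1 Comparing a campaign with an allocation

The usual greedy analysis bounds the oracle's advantage by the current remaining potentials. To improve on it, one must use the potentials at all earlier times as well. Fatigue makes this delicate, because an influencer that the agent has exhausted has no potential left, even if it supplies much of the oracle's spread.

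We therefore distinguish two kinds of trials. Given an allocation $m$, call trial $t$ *shared* if $n_{k(t)}(t)\le m_{k(t)}$, and *unshared* otherwise.

**Lemma 1.** *Fix a medium, any policy, integers $T,N\ge1$, and an allocation $m$ with $\sum_km_k=N$. There are random weights $w_1,\dots,w_T\in[0,1]$ such that*

$$\rho f(m)\le\mathbb E\sum_{t=1}^T\big[(1-w_t)X_t+w_tR^*(t-1)\big]+\frac{K\Lambda}{e}.$$

*Each $w_t$ is determined by $k(1),\dots,k(t)$. The weights are non-decreasing on every interval of trials that are all shared or all unshared.*

*Proof.* Let $Q_t=\{(k,s):n_k(t)<s\le m_k\}$ index the cascades of $m$ that the agent has not yet used. Define

$$\nu_t=|Q_t|,\qquad r_t(u)=\sum_{(k,s)\in Q_t}p_{k,s}(u),\qquad D_t=\sum_{u\notin W_t}r_t(u).$$

By (R2),

$$D_t\le\nu_tR^*(t). \tag{3}$$

We proceed in four steps.

**(1) A martingale for each user.** Put $Z_t(u)=1$ if $u$ belongs to a shared cascade among the first $t$ trials. Otherwise put

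$$Z_t(u)=1-\prod_{(k,s)\in Q_t}\big(1-p_{k,s}(u)\big).$$

An unshared trial leaves this quantity unchanged. A shared trial removes one pair $(k,s)$ from $Q_{t-1}$ and reaches $u$ with probability $p_{k,s}(u)$. So $Z_t(u)$ is a martingale, and $\sum_uZ_0(u)=f(m)$.

Stop it at the first activation of $u$, or at $T$ if there is none. There are three cases.

- If $u\notin W_T$, the stopped value is at most $r_T(u)$.
- If $u$ is first activated in a shared trial, the stopped value is $1$.
- If $u$ is first activated in an unshared trial $t$, the stopped value is at most $1-e^{-r_{t-1}(u)}+\bar p(u)/e$, where $\bar p(u)=\max_{k\in\mathcal K}p_{k,1}(u)$.

For the third case, use $1-p\ge e^{-p}(1-p^2)$. For numbers $p_i\le\bar p$ with sum $r$, it gives

$$\prod_i(1-p_i)\ge e^{-r}(1-\bar p\,r)\ge e^{-r}-\bar p/e.$$

The error terms $\bar p(u)/e$ sum to at most $K\Lambda/e$.

**(2) Linearization.** Let $\psi_t(y)=y$ if trial $t$ is shared, and $\psi_t(y)=\psi(y)$ otherwise. Let $y_0=0$, and let $y_t\in[0,1]$ be any numbers determined by $k(1),\dots,k(t)$.

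For all $r\ge0$ and $y\in[0,1]$, minimizing $e^{-r}+yr$ over $r$ shows that

$$1-e^{-r}\le1-\psi(y)+yr.$$

In an unshared trial, $D_{t-1}-D_t$ equals the sum of $r_{t-1}(u)$ over the newly activated users. Apart from the error terms, their stopped values therefore sum to at most

$$\big(1-\psi_t(y_t)\big)X_t+y_t(D_{t-1}-D_t). \tag{4}$$

In a shared trial that uses the pair $(k,s)$, the stopped values of the new users sum to $X_t$. In this case

$$D_{t-1}-D_t\ge\sum_{u\notin W_{t-1}}p_{k,s}(u)=\mathbb E_tX_t,$$

so (4) is again an upper bound in conditional expectation. Optional stopping and summation by parts now give

$$f(m)\le\mathbb E\Big[\sum_{t=1}^T\big(1-\psi_t(y_t)\big)X_t+\sum_{t=1}^T(y_t-y_{t-1})D_{t-1}+(1-y_T)D_T\Big]+\frac{K\Lambda}e. \tag{5}$$

**(3) Choice of the multipliers.** Let $y_t$ be the largest $y\in[y_{t-1},1]$ such that

$$\nu_{t-1}(y-y_{t-1})\le\delta+\psi_t(y). \tag{6}$$

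If no trial is shared, this is a discretization of the Hill–Kertz equation $y'=H(y)$. A shared trial advances $y$ more slowly, but it also lowers $\nu$. We show that the second effect makes up for the first, so that $(1-y_T)D_T=0$.

Suppose $y_T<1$. By continuity, $y_t$ then satisfies (6) with equality for every $t\le T$. Since $H$ is increasing,

$$\nu_{t-1}\big(\Phi(y_{t-1})-\Phi(y_t)\big)\ge\frac{\delta+\psi_t(y_t)}{H(y_t)}.$$

In an unshared trial, the right side equals $1$ and $\nu_t=\nu_{t-1}$. In a shared trial, $\nu_t=\nu_{t-1}-1$, and Lemma 3 in Appendix A gives

$$\nu_{t-1}\Phi(y_{t-1})-\nu_t\Phi(y_t)\ge\frac{\delta+y_t}{H(y_t)}+\Phi(y_t)\ge1.$$

Thus $\nu_t\Phi(y_t)$ drops by at least $1$ in every trial. It starts at $N\Phi(0)=T$, so $\nu_T\Phi(y_T)\le0$. Since $\Phi(y_T)>0$, we get $\nu_T=0$, and hence $D_T=0$.

**(4) Conclusion.** By (3) and (6),

$$(y_t-y_{t-1})D_{t-1}\le\big(\delta+\psi_t(y_t)\big)R^*(t-1).$$

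Insert this in (5) and multiply by $\rho=1/(1+\delta)$. The lemma follows with $w_t=\rho\,(\delta+\psi_t(y_t))$. The monotonicity claim holds because $y_t$ is non-decreasing and both possible functions $\psi_t$ are increasing. ∎

In particular, a greedy agent who knows the remaining potentials has $\mathbb E_tX_t=R^*(t-1)$, and so obtains at least $\rho f^*(N)-K\Lambda/e$.

**Remark.** Here is why a prophet constant appears. Take one influencer without fatigue, with probabilities $p(1)\ge p(2)\ge\cdots$. Let $\xi$ be a non-negative integer variable with $\mathbb P(\xi\ge i)=p(i)$. The expected spread of $N$ cascades equals the expected maximum of $N$ independent copies of $\xi$. When $x$ users are active, the remaining potential is at least $\mathbb E(\xi-x)_+$. The map $x\mapsto x+\mathbb E(\xi-x)_+$ is exactly the recursion of optimal stopping. This correspondence needs identically distributed cascades. Lemma 1 shows that the constant survives arbitrary fatigue.

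### 4.2 Theoretical guarantees

**Lemma 2.** *In any medium, Quota has the following properties.*

1. *It starts at most $J=1+\ln(T)/\varepsilon$ levels.*
2. *On every interval of trials within one run, $\sum_t(q(t)-X_t)\le c+\Lambda$.*
3. *With probability at least $1-1/T$, we have $(1-\varepsilon)^2R^*(t-1)\le q(t)$ for all $t\le T$.*

*Proof.* A completed run at level $j$ lasts more than $c/q_j\ge e^{\varepsilon j}$ trials, which proves the first claim. The sum in the second claim is at most the debt at the end of the interval, and the debt never exceeds $c+\Lambda$.

For the third claim, let $Y_t=(1-\varepsilon)R_{k(t)}(t-1)-X_t$ if $k(t)\in\mathcal K$, and $Y_t=0$ otherwise. Put $\eta=2\varepsilon/\Lambda$. From (2) and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb E_te^{\eta Y_t}\le1$.

Apply the maximal inequality for non-negative supermartingales from each starting time $a$. Outside an event of probability at most $Te^{-\eta c}=1/T$,

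$$\sum_{t=a}^bY_t\le c\qquad\text{for all }a\le b\le T.$$

Assume this holds, and let a run of $k\in\mathcal K$ at level $j$ be completed at trial $b$. The final debt exceeds $c$, and it equals $\sum_{t=a}^b(q_j-X_t)$ for some $a$ in the run. If $(1-\varepsilon)R_k(b)\ge q_j$, monotonicity of $R_k$ would give $Y_t\ge q_j-X_t$ on $[a,b]$, a contradiction.

So $(1-\varepsilon)R^*<q_j$ once level $j$ is complete, which proves the claim at level $j+1$. At level $1$ the claim follows from $R^*\le\Lambda$. ∎

**Theorem 1 (Spread of Quota).** *Let $T\ge3$ and $\varepsilon\in(0,1/4]$. In every medium with parameters $K$ and $\Lambda$, and for every $N\ge1$, Quota satisfies*

$$\mathbb E|W_T|\ \ge\ (1-4\varepsilon)\,\rho(T/N)\,\mathrm{OPT}(N)-\frac{K\Lambda}{\varepsilon^2}\big(2\ln^2T+\ln(N+1)\big).$$

*Proof.* Apply Lemma 1 to an allocation attaining $f^*(N)$, and multiply by $(1-\varepsilon)^2$. The exceptional event of Lemma 2 contributes at most $T\Lambda\cdot(1/T)=\Lambda$. Hence

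$$(1-\varepsilon)^2\rho f^*(N)\le\mathbb E|W_T|+\mathbb E\sum_{t=1}^Tw_t\big(q(t)-X_t\big)+\Lambda+\frac{K\Lambda}e.$$

There are at most $KJ$ runs, and each influencer passes from shared to unshared trials at most once. So the trials split into at most $K(J+1)$ intervals, each inside one run and with non-decreasing weights. On such an interval $[a,b]$, with $x_t=q(t)-X_t$, Lemma 2 gives

$$\sum_{t=a}^bw_tx_t=w_a\sum_{t=a}^bx_t+\sum_{i=a+1}^b(w_i-w_{i-1})\sum_{t=i}^bx_t\le c+\Lambda.$$

Since $\ln(T)/\varepsilon\ge4$, we have $K(J+1)(c+\Lambda)+2K\Lambda\le2K\Lambda\ln^2(T)/\varepsilon^2$. Therefore

$$\mathbb E|W_T|\ge(1-\varepsilon)^2\rho f^*(N)-2K\Lambda\ln^2(T)/\varepsilon^2.$$

Lemma 5 in Appendix A gives $f^*(N)\ge(1-\varepsilon)^2\,\mathrm{OPT}(N)-K\Lambda\ln(N+1)/\varepsilon^2$. The theorem follows, since $(1-\varepsilon)^4\ge1-4\varepsilon$. ∎

An additive term of order $K\Lambda$ is unavoidable. If all influencers but one are silent, a campaign of $K/10$ trials will probably never find the useful one.

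### 4.3 Optimality of the fraction

**Theorem 2 (Matching bound).** *Let $K,N,T\ge1$ and $\rho=\rho(T/N)$. For every randomized algorithm, even one that observes the full cascades, there is a medium with $\Lambda=1$ in which $\mathrm{OPT}(N)\ge(1-\rho)N-1$ and*

$$\mathbb E|W_T|\le\rho\,\mathrm{OPT}(N)+\frac{2T}{\sqrt K}+3.$$

*In this medium, every cascade has at most one user, and $\mathcal K$ consists of one influencer without fatigue.*

The proof is in Appendix B. The irregular influencers take the users whom the regular one would reach most easily. Repeated activations could expose this behaviour. To hide it, each irregular influencer acts as though it were the regular one and the others were taking its users. All $K$ influencers then look alike until one of them has been tested at length.

## 5 The cost of unknown fatigue alone

Theorem 2 uses irregular influencers. We now show that a loss remains without them, and that no constant increase of the budget removes it.

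We use the fatigue model of [14], with independent activations and $p_{k,s}(u)=\gamma_k(s)p_k(u)$. The difference is that the weariness function $\gamma_k$ is unknown, depends on the influencer, and may vanish.

**Theorem 3 (Fully regular media).** *There is an absolute constant $C$ with the following property. For every integer $B\ge1$, there are $K$ and $\Lambda$ such that, for infinitely many $N$, there are probabilities $p_k(u)$ for which the following holds.*

*For every randomized algorithm that knows these probabilities and observes the full cascades, there are weariness functions $\gamma_k(s)=\mathbf 1\{s\le c_k\}$, with $c_k\in\{0,1,\dots,\infty\}$, that give a fully regular medium with $\mathrm{OPT}(N)\ge N$ and*

$$\mathbb E|W_{BN}|\le\big(1-\exp(-e^{CB})\big)\,\mathrm{OPT}(N).$$

The proof is in Appendix C. Together, the three theorems give the following.

**Corollary 1.**

1. *On the class of all media, the largest attainable fraction at any $B>0$ is exactly $\rho(B)$.*
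2. *Both on all media and on fully regular media, the budget factor $B$ needed to attain the fraction $1-\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Apply Theorem 1 with accuracy parameter $N^{-1/3}$ and use $\mathrm{OPT}(N)\le\Lambda N$. This shows that $\rho(B)$ is attainable. If some $\alpha>\rho(B)$ were attainable, Theorem 2 would give

$$(\alpha-\rho(B))(1-\rho(B))\le2B/\sqrt K$$

for every $K$, which is impossible.

For $B\ge1$ we have $\delta<1$. Splitting the integral (1) at $y=\delta$ gives $B\le1+\ln(1+\ln(1/\delta))$. Therefore

$$1-\rho(B)\le\delta\le\exp(1-e^{B-1}),$$

and $B=1+\ln(1+\ln(1/\varepsilon))$ suffices. Conversely, if $1-\varepsilon$ is attainable at $B$, it is attainable at $\lceil B\rceil$. Theorem 3 then forces $\varepsilon\ge\exp(-e^{C\lceil B\rceil})$. ∎

## 6 Other related work

Bandits whose rewards decay with use were studied in [9, 16, 19]. They admit sublinear regret when playing one arm does not affect the others. Seznec et al. [19] also treat decay with time, and show that mixing the two kinds of decay can force linear regret. Genalti et al. [7] let arms wear each other out along a graph. In our problem, the interaction comes from shared users, and Lemma 1 depends on this coverage structure.

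Iacob, Cautis and Maniu [11] add contexts to OIMP, and their Good–Turing algorithm takes the fatigue function as input. Alon, Gamzu and Tennenholtz [1] study offline budget allocation with known activation probabilities. Online submodular maximization [20] and influence bandits [21] reset the objective in each round, so they do not measure the distinct users reached by one campaign.

## 7 Conclusion

With overlapping audiences, unknown fatigue and possibly irregular influencers, the best fraction of the optimal spread that can be guaranteed for all $K$ is the Hill–Kertz curve $\rho(B)$. A quota rule that only counts new activations attains it.

For fully regular media, we have determined the order of the budget needed for a near-optimal spread. We have not determined the exact optimal fraction there. At equal budgets it is at least $\rho(1)$ and strictly below $1$. Campaigns with several seeds per trial are also not covered by our results.

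## Appendix A. Useful lemmas

**Lemma 3.** *For all $\delta>0$ and $y\in[0,1]$, we have $\Phi(y)+(\delta+y)/H(y)\ge1$.*

*Proof.* The case $y=0$ is immediate. Otherwise put $\ell=-\ln y$. For $v\ge y$ we have $\psi(v)\ge\psi(y)$, and hence $H(y)/H(v)\ge\psi(y)/\psi(v)$. Thus

$$H(y)\Phi(y)\ge\psi(y)\int_y^1\frac{dv}{\psi(v)}=y(1+\ell)\ln(1+\ell)\ge y\ell=H(y)-(\delta+y).\qquad∎$$

**Lemma 4 (Self-bounding functions; [3], Theorem 6.12).** *Let $F\ge0$ be a function of finitely many independent variables. For each $i$, let $F^{(i)}$ be a function of all these variables except the $i$-th. Suppose that $0\le F-F^{(i)}\le1$ and $\sum_i(F-F^{(i)})\le F$. Then $\ln\mathbb Ee^{\theta F}\le(e^\theta-1)\,\mathbb EF$ for all $\theta\ge0$.*

**Lemma 5 (Adaptivity of the oracle).** *For $\varepsilon\in(0,1)$,*

$$(1-\varepsilon)^2\,\mathrm{OPT}(N)\le f^*(N)+K\Lambda\ln(N+1)/\varepsilon^2.$$

*Proof.* By (R1), we may generate the oracle's cascades from a table of independent sets $S_{k,s}$. Let $S'_{k,s}=S_{k,s}$ if $|S_{k,s}|\le\Lambda/\varepsilon$, and $S'_{k,s}=\emptyset$ otherwise. By (R3) and Markov's inequality,

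$$\mathbb P(u\in S'_{k,s})\ge(1-\varepsilon)p_{k,s}(u).$$

Run the oracle unchanged, and let $W'_t\subseteq W_t$ be the union of its truncated cascades. The conditional expected increment of $|W'_t|$ is at least $(1-\varepsilon)\mathbb E_tX_t$. Hence

$$(1-\varepsilon)\,\mathrm{OPT}(N)\le\mathbb E|W'_N|\le\frac\Lambda\varepsilon\,\mathbb E\max_mF_m,\qquad F_m:=\frac\varepsilon\Lambda\Big|\bigcup_k\bigcup_{s\le m_k}S'_{k,s}\Big|.$$

The maximum ranges over the allocations of total $N$, of which there are at most $(N+1)^K$.

Deleting one cascade lowers $F_m$ by at most $1$. These decrements sum to at most $F_m$, because they count only users reached exactly once. Also $\mathbb EF_m\le\varepsilon f^*(N)/\Lambda$. Jensen's inequality and Lemma 4 give

$$\varepsilon\,\mathbb E\max_mF_m\le\ln\sum_m\mathbb Ee^{\varepsilon F_m}\le K\ln(N+1)+(e^\varepsilon-1)\frac\varepsilon\Lambda f^*(N).$$

The claim follows from $e^\varepsilon-1\le\varepsilon/(1-\varepsilon)$. ∎

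## Appendix B. Proof of Theorem 2

**(1) The audience.** We use the coverage counterpart of the extremal distributions of optimal stopping [4, 10]. Put

$$x(y)=\delta\int_0^y\frac{dv}{H(v)^2},\qquad A=x(1).$$

Define $\Gamma$ on $[0,A]$ by $\Gamma(x(y))=\delta/H(y)$, and keep it constant after $A$. Then $\Gamma$ decreases from $\Gamma(0)=1$ to $\Gamma(A)=1-\rho$, and $\Gamma'(x(y))=\ln y$. A change of variables gives

$$\int_0^A\frac{dx}{\Gamma(x)}=\Phi(0)=\frac TN. \tag{7}$$

Since $(y/H)'=(\delta+y)/H^2$, we also have

$$\int_0^A\big(1-e^{\Gamma'(x)}\big)\,dx+\Gamma(A)=\delta\int_0^1\frac{(1-y)+(\delta+y)}{H(y)^2}\,dy=\frac A\rho. \tag{8}$$

Let $a=\lceil AN\rceil$ and $M=a+N^2$. Define a probability distribution on $[M]$ by

$$p(i)=\Gamma\Big(\frac{i-1}N\Big)-\Gamma\Big(\frac iN\Big)\quad(i\le a),\qquad p(i)=\frac{\Gamma(A)}{N^2}\quad(i>a).$$

For every integer $j\ge0$, it satisfies

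$$\sum_{i>j}p(i)\le\Gamma(j/N). \tag{9}$$

Let $U$ be the expected number of distinct values in $N$ independent draws from $p$. Then $U\ge\sum_i(1-e^{-Np(i)})$.

For $i\le a$, the number $Np(i)$ is the mean of $-\Gamma'$ on $[(i-1)/N,\,i/N]$. By Jensen's inequality, these indices contribute at least $N\int_0^A(1-e^{\Gamma'})$. The other indices contribute at least $N\Gamma(A)-1/2$. By (8),

$$U\ge NA/\rho-1/2\ge(1-\rho)N-1/2. \tag{10}$$

**(2) A symmetric process.** Let $V=[M]$ and $b=\lfloor T/\sqrt K\rfloor$. Each influencer $k$ keeps a *directory* $L_k$. This is a partial injection from indices in $[M]$ to users, whose range is the current active set. All directories start empty.

After its first $b$ selections, an influencer returns $\emptyset$. On each of its first $b$ selections, influencer $k$ draws a fresh index $I\sim p$ and acts as follows.

- If $L_k(I)$ is defined, it returns $\{L_k(I)\}$.
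- Otherwise it picks a uniformly random inactive user $v$, sets $L_k(I)=v$, and returns $\{v\}$. Every other directory assigns $v$ to its smallest free index.

Suppose $j$ users are active. In any directory, at most $b$ entries come from its owner's draws, and the rest were placed at the smallest free index. So the first $(j-b)_+$ indices are occupied. By (9), the next trial activates a new user with probability at most $\Gamma((j-b)_+/N)$, whichever influencer is selected.

Define

$$\Psi(j)=\sum_{i=0}^{j-1}\frac1{\Gamma((i-b)_+/N)}$$

and interpolate linearly. This function is convex and strictly increasing. Each trial increases $\Psi(|W_t|)$ by at most $1$ in expectation, so $\Psi(\mathbb E|W_T|)\le T$. On the other hand, (7) gives

$$\Psi(a+b+1)\ge\sum_{i=1}^a\frac1{\Gamma(i/N)}\ge T.$$

Hence every algorithm satisfies, in the symmetric process,

$$\mathbb E|W_T|\le a+b+1\le AN+b+2. \tag{11}$$

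**(3) The media.** For $h\in[K]$ and a bijection $\pi:[M]\to V$, modify the symmetric process in two ways.

- Influencer $h$ has no limit on its number of selections.
- Whenever a new user is needed, take $v=\pi(i)$, where $i$ is the index that will receive it in $L_h$. Thus $i=I$ if $h$ was selected, and otherwise $i$ is the smallest free index of $L_h$.

The directory $L_h$ is then always a restriction of $\pi$, so $v$ is indeed inactive. At every selection, $h$ returns $\{\pi(I)\}$ for a fresh $I\sim p$. We have therefore defined a medium with $\mathcal K=\{h\}$, $\Lambda=1$ and $\mathrm{OPT}(N)=U$.

**(4) Indistinguishability.** Let $\pi$ be uniformly random, and reveal its values only when they are needed. Each revealed value is uniform on the inactive users. So the modified process can be coupled to agree with the symmetric one until $h$ is selected for the $(b+1)$-th time.

In the symmetric process, at most $T/(b+1)\le\sqrt K$ influencers are selected more than $b$ times. For some $h$, the coupling therefore fails with probability at most $1/\sqrt K$. Since $|W_T|\le T$, inequality (11) gives, for this $h$ and on average over $\pi$,

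$$\mathbb E|W_T|\le AN+2+2T/\sqrt K.$$

Some fixed $\pi$ satisfies the same bound. By (10), $AN\le\rho\,\mathrm{OPT}(N)+1/2$, and the theorem follows. ∎

## Appendix C. Proof of Theorem 3

The users are divided into groups. We choose the fatigue so that the agent exposes one group slightly less than the oracle exposes every group. We then scale the intensities until this small deficit dominates the number of missed users. Notation introduced here is local to this appendix.

**(1) The audiences.** Let $d=112B$, and let $n$ be a prime with $2d\le n\le4d$. Identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$, and let $\chi(i)$ be the parity of $i$. Each parity occurs at least $n/3$ times.

The influencers are the triples $(\sigma,\alpha,\beta)\in\{0,1\}^{d-1}\times\mathbb Z_n^2$. We view $(\alpha,\beta)$ as the line $j\mapsto\alpha+\beta j$ over $\mathbb Z_n$. Set

$$K=2^{d-1}n^2,\qquad G=n^d,\qquad Q=112nK,$$

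$$F=G(Q+1)^K,\qquad\Delta=2^{-d-3},\qquad\theta=\frac{\ln(8FG)}\Delta.$$

These numbers depend only on $B$, and $\theta\le e^{CB}$ for an absolute constant $C$. Let $N$ be any multiple of $Q$ with $N\ge8Fe^\theta$.

There is one group of $N$ users for each $g=(i_1,\dots,i_d)\in\mathbb Z_n^d$. For $j\in[d]$, define

$$\mathcal A_j(g)=\{(\sigma,\alpha,\beta):\sigma_l=\chi(i_l)\text{ for all }l<j\},$$

$$\mathcal C_j(g)=\{(\sigma,\alpha,\beta)\in\mathcal A_j(g):\alpha+\beta j=i_j\}.$$

The first set depends only on $i_1,\dots,i_{j-1}$, and the second only on $i_1,\dots,i_j$. For a user $u$ in group $g$, put

$$p_k(u)=1-\exp\Big(-\frac{\theta n}N\sum_{j=1}^d2^{-j}\,\mathbf 1\{k\in\mathcal C_j(g)\}\Big).$$

Activations are independent. Since $\sum_up_k(u)\le\theta nG$, every choice of caps $c_k$ gives a fully regular medium with $\Lambda=1+\theta nG$.

An allocation $m$ that respects the caps misses each user of group $g$ with probability $e^{-\theta z_g(m)}$, where

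$$z_g(m)=\sum_{j=1}^d2^{-j}\,\frac nN\sum_{k\in\mathcal C_j(g)}m_k. \tag{12}$$

**(2) Choosing the fatigue.** Let $\omega$ consist of the algorithm's random seed and a table of independent cascades $S_{k,s}$ drawn without fatigue. Given caps, the $s$-th selection of $k$ returns $S_{k,s}$ if $s\le c_k$, and $\emptyset$ otherwise.

We first choose the caps as a function of $\omega$. Start with all caps infinite, and divide the $BN$ trials into $d$ stages of length $a=N/112$. We build a group $g^*=(i_1^*,\dots,i_d^*)$, one coordinate per stage. Write $\mathcal A_j=\mathcal A_j(g^*)$ and $\mathcal C_j=\mathcal C_j(g^*)$.

At the end of stage $j$, let $\mu_j$ be the total number of selections made so far in $\mathcal A_j$. Do the following, breaking ties in a fixed order.

1. If $j<d$, choose a bit $x$ such that the members of $\mathcal A_j$ with $\sigma_j=x$ account for at most $\mu_j/2$ selections. If $j=d$, take $x=0$.
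2. Among the indices of parity $x$, choose $i_j^*$ so that $\mathcal C_j$ has the fewest selections. The candidate sets are disjoint, so this number is at most $3\mu_j/n$.
3. Give each unmarked $k\in\mathcal C_j$ a *mark* $\ell_k$: its current number of selections, rounded up to a multiple of $N/Q$. If $j<d$, also set $c_k=\ell_k$.

We have $\mu_1=a$ and $\mu_{j+1}\le\mu_j/2+a$, so $\mu_j\le2a$. Each mark in $\mathcal C_j$, including one given at an earlier stage, exceeds that influencer's count at the end of stage $j$ by at most $N/Q$. Therefore

$$e_j:=\frac nN\sum_{k\in\mathcal C_j}\ell_k\le\frac nN\Big(\frac{6a}n+\frac{KN}Q\Big)=\frac1{16}. \tag{13}$$

Call the group $g^*$ together with the marks a *scenario*. Marks are multiples of $N/Q$ in $[0,N]$, so there are at most $F$ scenarios. Fix a scenario that arises on an event $\mathcal E$ of probability at least $1/F$.

From now on, the medium is the one with this scenario's caps, **fixed in advance**. No cap was ever set below the number of selections already made. So for $\omega\in\mathcal E$, the algorithm follows the same trajectory in this medium as in the construction above. Put

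$$\zeta=\sum_{j=1}^d2^{-j}e_j\le\frac1{16}.$$

**(3) The agent's loss.** Only influencers in $\bigcup_j\mathcal C_j$ can reach group $g^*$. On $\mathcal E$, every non-empty cascade that the agent receives from them is one of the table entries $S_{k,s}$ with $s\le\ell_k$.

This is a fixed family of entries. The number of users of $g^*$ that it misses is binomial with parameters $N$ and $e^{-\theta\zeta}$. By Chebyshev's inequality, this number falls below half its mean with probability at most $4e^{\theta\zeta}/N\le1/(2F)$.

So with probability at least $1/(2F)$, the agent misses at least $Ne^{-\theta\zeta}/2$ users. Thus

$$\mathbb E|W_{BN}|\le GN-\frac{Ne^{-\theta\zeta}}{4F}. \tag{14}$$

**(4) The oracle's allocation.** Let $\mathcal D=\mathcal C_1\cup\dots\cup\mathcal C_{d-1}$ be the set of capped influencers. Take

$$m_k=\begin{cases}\ell_k&k\in\mathcal D,\\ N/(2n^2)&k\in\mathcal A_d\setminus\mathcal D,\\ 0&\text{otherwise.}\end{cases}$$

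These are integers, and they respect the caps. Since $|\mathcal A_d|=n^2$, inequality (13) bounds their total by $dN/(16n)+N/2\le N$.

Fix a group $g=(i_1,\dots,i_d)$. Let $j$ be the first coordinate where it differs from $g^*$, with $j=d$ if $g=g^*$. For $l<j$ we have $\mathcal C_l(g)=\mathcal C_l\subseteq\mathcal D$, so the $l$-th term of (12) equals $2^{-l}e_l$.

The set $\mathcal C_j(g)\cap\mathcal A_d$ corresponds to the $n$ lines through the point $(j,i_j)$. For each $l\ne j$, exactly one of these lines passes through $(l,i_l^*)$. If $j<d$, none passes through $(j,i_j^*)$. So at least $n-(d-1)\ge n/2$ of these influencers lie outside $\mathcal D$, and the $j$-th term of (12) is at least $2^{-j}/4$.

By (13), $\sum_{l\ge j}2^{-l}e_l\le2^{-j}/8$. It follows that, for every group,

$$z_g(m)\ge\zeta+2^{-j}/8\ge\zeta+\Delta.$$

By the choice of $\theta$,

$$\mathrm{OPT}(N)\ge GN\big(1-e^{-\theta(\zeta+\Delta)}\big)=GN-\frac{Ne^{-\theta\zeta}}{8F}\ge N. \tag{15}$$

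**(5) Conclusion.** Combine (14) and (15), and use $\zeta+\Delta\le1$ and $\mathrm{OPT}(N)\le GN$:

$$\mathrm{OPT}(N)-\mathbb E|W_{BN}|\ge\frac{Ne^{-\theta\zeta}}{8F}=GNe^{-\theta(\zeta+\Delta)}\ge e^{-\theta}\,\mathrm{OPT}(N).$$

Since $\theta\le e^{CB}$, this proves the theorem. ∎
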